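\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\call}{\mathcal{L}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\title{A Short Proof of the Excitation and Boundedness Theorem for a Pumping-and-Damping Regressor Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regressor generator of Bobtsov, Yi, Ortega and Astolfi is revisited. Their main theorem assumes bounded data, an absolutely integrable product of the regressor and a tuning signal, and an energy level $\beta\in(0,\frac12)$. It states that the generator has bounded state, and that either the new regressor is not square integrable or an associated energy stays uniformly above $\beta$. A short proof of the full statement is given. All seven states are bounded at once by differentiating their squared Euclidean norm, with no case distinction and no observer error analysis. Two examples show that both alternatives occur.
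\end{abstract}

\section{Introduction}
\label{sec1}

Whether a gradient algorithm identifies the parameters of a linear regression equation (LRE) depends on the regressor. For bounded regressors, exponential convergence is equivalent to \emph{persistence of excitation} (PE) \cite{SB}. For the scalar LREs produced by \emph{dynamic regressor extension and mixing} (DREM), asymptotic convergence is equivalent to the regressor not being square integrable \cite{ABOP}. A regressor that dies out quickly has neither property.

To handle such signals, Bobtsov, Yi, Ortega and Astolfi \cite{BYOA} designed a nonlinear filter that turns a scalar LRE into another one with the same parameter. The filter combines the \emph{generalized parameter estimation based observer} (GPEBO) of \cite{GPEBO} with the energy pumping-and-damping technique of \cite{YOWZ}. Their main result, \cite[Proposition 3]{BYOA}, gives a dichotomy for the new regressor and boundedness of the filter.\footnote{Statement and section numbers of \cite{BYOA,ROB,KRABO} refer to the arXiv versions.} Its proof treats four blocks of the state separately, and handles the last of them by two different arguments according to the limit of an energy function.

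The result is restated, without a new proof, in \cite[Proposition 7.2]{ROB}, where it is applied to Euler--Lagrange systems. Korotina \emph{et al.} \cite[Section 4]{KRABO} call the last boundedness step ``quite involved'' and avoid it by adding a signal to the filter. With a different tuning, they also obtain PE from nonnegative, interval exciting regressors. Since their dynamics is different, this does not prove the theorem of \cite{BYOA}, for which we know of no proof besides the original.

The contribution of this note is a proof of that theorem, for the original filter and with no added hypothesis, in which \emph{one inequality bounds the whole state}. We keep from \cite{BYOA} the scalar equation for the energy, which yields the dichotomy and the sign of the damping. Given that sign, the logarithmic growth rate of one plus the squared norm of the state is at most a multiple of the very signal that the theorem assumes to be absolutely integrable. This use of an integrable growth rate is the classical idea of Gronwall and Bellman \cite{GRO,BEL}. We also show that the dichotomy cannot be reduced to its first alternative, contrary to \cite[Corollary 1]{BYOA}.

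Sections \ref{sec2} and \ref{sec3} describe the estimation problem and the generator. The theorem and its proof, which uses only the filter equations, are in Section \ref{sec4}. Section \ref{sec5} contains two examples, and Section \ref{sec6} concludes.

\medskip
\noindent{\bf Notation.} We write $I_2$ for the identity matrix of order two, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the norm of $\call_p=\call_p[0,\infty)$. Signals are Lebesgue measurable, solutions are locally absolutely continuous, and relations between derivatives hold almost everywhere.

\section{Gradient Estimation from a Scalar LRE}
\label{sec2}

Since DREM splits a vector LRE into scalar ones \cite{ABOP}, we start from
\begin{equation}
\label{lre}
y=\Delta\theta,
\end{equation}
where $y(t),\Delta(t)\in\rea$ are known bounded signals and $\theta\in\rea$ is an unknown constant. The estimator $\dot{\hat\theta}=\gamma\Delta(y-\Delta\hat\theta)$, with $\gamma>0$, has the error
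\[
\hat\theta(t)-\theta=\big(\hat\theta(0)-\theta\big)\exp\Big(-\gamma\int_0^t\Delta^2(s)\,ds\Big).
\]
A nonzero initial error therefore tends to zero exactly when $\Delta\notin\call_2$. The decay is exponential if $\Delta$ is PE, meaning that $\inf_{t\ge0}\int_t^{t+T}\Delta^2(s)\,ds>0$ for some $T>0$.

\section{Construction of the New LRE}
\label{sec3}

Given scalar signals $u_1,u_2,u_3$, the generator of \cite{BYOA} is
\begin{equation}
\label{gen}
\begin{aligned}
\dot\Phi&=A\Phi, & \Phi(0)&=I_2,\\
\dot\xi&=A\xi+b, & \xi(0)&=0,\\
\dot z&=u_2y+u_3z,\quad & z(0)&=0,
\end{aligned}
\end{equation}
where $\Phi(t)\in\rea^{2\times2}$, $\xi(t)\in\rea^2$, $z(t)\in\rea$ and
\[
A:=\mat{0&u_1\\ u_2\Delta&u_3},\qquad b:=\mat{-u_1z\\0}.
\]
Its purpose is explained by \cite[Proposition 2]{BYOA}, which we recall with the GPEBO argument in condensed form. It is not used in the proof of the main result.

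\begin{proposition}
\label{pro1}
If \eqref{lre} holds and $u_1,u_2,u_3$ are bounded, then the solution of \eqref{gen} satisfies the new LRE
\begin{equation}
\label{newlre}
z-\xi_2=\Phi_{21}\theta.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Both $(\theta,z)^\top-\xi$ and $\Phi\,(\theta,0)^\top$ solve $\dot v=Av$ with $v(0)=(\theta,0)^\top$. Hence they coincide, and their second entries give \eqref{newlre}.
\end{IEEEproof}

\section{Excitation and Boundedness of the Generator}
\label{sec4}

\subsection{Main Result}

The pumping-and-damping choice of the signals $u_i$ involves a tuning signal $\alpha(t)\in\rea$, subject to the following condition.

\begin{assumption}
\label{ass1}
The signals $\alpha$ and $\Delta$ are bounded, and $\alpha\Delta\in\call_1$.
\end{assumption}

The next statement is \cite[Proposition 3]{BYOA}. We omit two of its hypotheses, interval excitation of $\Delta$ and $\alpha\Delta\not\equiv0$, because they are not needed.

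\begin{proposition}
\label{pro2}
Let \eqref{lre} and Assumption \ref{ass1} hold, and fix $0<\beta<\frac12$. In \eqref{gen} take
\begin{equation}
\label{u}
u_1=-\alpha\Delta,\qquad u_2=\alpha,\qquad u_3=-\tilde V,
\end{equation}
where $\tilde V:=\frac12(\Phi_{11}^2+\Phi_{21}^2)-\beta$. Then the solution exists on $[0,\infty)$ and has the following properties.
\begin{itemize}
\item[{\bf F1}] Either $\Phi_{21}\notin\call_2$, or there is $\varepsilon>0$ such that
\begin{equation}
\label{gap}
\Phi_{11}^2(t)+\Phi_{21}^2(t)\ge2\beta+\varepsilon\quad\text{for all }t\ge0.
\end{equation}
\item[{\bf F2}] The signals $\Phi$, $\xi$ and $z$ are bounded.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
We work on the maximal interval of existence.\footnote{The right-hand side of \eqref{gen}, \eqref{u} is polynomial in the state, with bounded measurable coefficients. Such an equation has a unique maximal solution, and a bounded maximal solution is defined on $[0,\infty)$ \cite[Chapter I]{HALE}.} By \eqref{u} the off-diagonal entries of $A$ are opposite, so
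\begin{equation}
\label{quad}
v^\top Av=-\tilde Vv_2^2\qquad\text{for all }v\in\rea^2.
\end{equation}
For the first column of $\Phi$ this reads $\dot{\tilde V}=-\Phi_{21}^2\tilde V$, whence
\begin{equation}
\label{V}
\tilde V(t)=\Big(\frac12-\beta\Big)\exp\Big(-\int_0^t\Phi_{21}^2(s)\,ds\Big)>0.
\end{equation}

Let $N:=1+\|\Phi\|_F^2+|\xi|^2+z^2$, and note that $2|\xi_1z|\le N$ and $2|z|\le N$. By \eqref{gen}, \eqref{quad} and $\tilde V>0$,
\begin{align}
\dot N&=-2\tilde V\,(\Phi_{21}^2+\Phi_{22}^2+\xi_2^2+z^2)+2\alpha\Delta\,\xi_1z+2\alpha y\,z\nonumber\\
&\le\big(|\alpha\Delta|+|\alpha y|\big)N.
\label{N}
\end{align}
Dividing by $N$ and integrating, with $N(0)=3$ and $y=\Delta\theta$, gives
\[
N(t)\le3\exp\big((1+|\theta|)\,\|\alpha\Delta\|_1\big).
\]
Thus the solution is global and {\bf F2} holds. Finally, if $\Phi_{21}\in\call_2$, then \eqref{V} gives \eqref{gap} with $\varepsilon=(1-2\beta)\exp(-\|\Phi_{21}\|_2^2)$, which proves {\bf F1}.
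\end{IEEEproof}

\medskip
The equation for $\tilde V$, and its link with square integrability, are taken from \cite{BYOA}. Writing its solution \eqref{V} at the outset makes the discussion of invariant sets and limits unnecessary. The main saving is \eqref{N}, which replaces all of the following steps of the original proof:
\begin{itemize}
\item separate bounds for the two columns of $\Phi$, with a second Lyapunov function;
\item the reduction of $\xi$ to $z$ through the GPEBO error equation;
\item a third Lyapunov function and a weighted Young inequality, used for $z$ when $\tilde V\not\to0$;
\item a variation of constants estimate, used for $z$ when $\tilde V\to0$.
\end{itemize}

The two alternatives of {\bf F1} exclude each other, since $\Phi_{21}\notin\call_2$ forces $\tilde V\to0$ in \eqref{V}. The same formula tells which one occurs.

\begin{corollary}
\label{cor1}
Under the hypotheses of Proposition \ref{pro2}, the limit $c:=\lim_{t\to\infty}\Phi_{11}(t)$ exists and $c\ge1-\|\alpha\Delta\|_1$. Moreover,
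\[
\Phi_{21}\in\call_2\iff c^2>2\beta,\qquad
\Phi_{21}\text{ is PE}\iff c^2<2\beta.
\]
\end{corollary}

\begin{IEEEproof}
By \eqref{V} we have $\Phi_{11}^2+\Phi_{21}^2\le1$. Hence $|\dot\Phi_{11}|=|\alpha\Delta\Phi_{21}|\le|\alpha\Delta|$, which gives the existence of $c$ and its lower bound. Also by \eqref{V}, $\tilde V$ has a limit $V_\infty\ge0$, and this limit is positive exactly when $\Phi_{21}\in\call_2$. Consequently,
\[
\Phi_{21}^2(t)\to\ell:=2\beta+2V_\infty-c^2\ge0.
\]
If $\Phi_{21}\in\call_2$, then $\ell=0$ and $c^2=2\beta+2V_\infty>2\beta$. Otherwise $V_\infty=0$ and $c^2=2\beta-\ell\le2\beta$. This proves the first equivalence, and shows that $\ell>0$ if and only if $c^2<2\beta$. The second follows because a signal whose square converges is PE exactly when the limit is positive.
\end{IEEEproof}

\subsection{Robustness}

The proof of Proposition \ref{pro2} uses the LRE \eqref{lre} only to ensure $\alpha y\in\call_1$. Keeping the other hypotheses, {\bf F1} and {\bf F2} therefore hold for \emph{every} bounded signal $y$ with $\alpha y\in\call_1$, although \eqref{newlre} may then fail. In particular, if $\alpha\in\call_1$, the state stays bounded under bounded noise and bounded parameter variations; compare \cite[Section IV-B]{BYOA}.

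The bound obtained from \eqref{N} is exponential in $\|\alpha y\|_1$. If a linear one is wanted, the same computation can be applied to
\[
M:=\|\Phi\|_F^2+\xi_1^2+(\xi_2-z)^2+z^2>0.
\]
It gives $\dot M\le2\alpha y\,[z-(\xi_2-z)]\le2|\alpha y|\sqrt{2M}$, and hence $\sqrt{M(t)}\le\sqrt2\,(1+\|\alpha y\|_1)$.

\section{Examples}
\label{sec5}

We take $\beta=0.4$ and $\alpha\equiv1$, a tuning used in the simulations of \cite{BYOA}. Both regressors below satisfy all the hypotheses of \cite[Proposition 3]{BYOA}.

\emph{The first alternative.} Let $\Delta=1$ on $[0,\frac\pi2]$ and $\Delta=0$ afterwards. By \eqref{V} we may write $(\Phi_{11},\Phi_{21})=r(\cos\rho,\sin\rho)$, with $\sqrt{2\beta}<r\le1$, $\rho$ continuous and $\rho(0)=0$. Then
\begin{equation}
\label{rho}
\dot\rho=\frac{\Phi_{11}\dot\Phi_{21}-\Phi_{21}\dot\Phi_{11}}{r^2}
=\alpha\Delta-\tilde V\sin\rho\cos\rho.
\end{equation}
Since $0<\tilde V\le0.1$, we get $|\rho(\frac\pi2)-\frac\pi2|\le\frac\pi{40}$. The signal $\Phi_{11}$ is constant for $t\ge\frac\pi2$, so $|c|\le\frac\pi{40}$. By Corollary \ref{cor1} the new regressor is PE, although $\Delta$ has compact support.

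\emph{The second alternative.} Let $\Delta(t)=0.1e^{-t}$. Corollary \ref{cor1} gives $c\ge0.9$, so $c^2\ge0.81>2\beta$ and $\Phi_{21}\in\call_2$. A gradient estimator based on \eqref{newlre} then retains a nonzero error unless it starts at $\theta$.

The second example contradicts \cite[Corollary 1]{BYOA}, which asserts that $\Phi_{21}\notin\call_2$ whenever $\alpha\Delta\to0$. The argument given there uses $\dot\rho=\alpha\Delta-\tilde V/r^2$, whose last term lacks the factor $\Phi_{11}\Phi_{21}$ required by \eqref{rho}. The example also shows that the condition $c\ne\sqrt{2\beta}$, used after \cite[Proposition 3]{BYOA} and in \cite[Proposition 7.3]{ROB}, ensures neither PE nor convergence. The correct condition for PE is $c^2<2\beta$. The main theorem of \cite{BYOA} is unaffected.

\section{Conclusions and Future Research}
\label{sec6}

Under Assumption \ref{ass1} and for $0<\beta<\frac12$, the main theorem of \cite{BYOA} follows from the explicit formula \eqref{V} and the single inequality \eqref{N}. Both alternatives of the theorem occur, and the limit of $\Phi_{11}$ decides between them. That limit depends on the whole trajectory of the filter. It remains of interest to find easily checked conditions on $\alpha$ that give $c^2<2\beta$ for a prescribed class of regressors, especially regressors that change sign.

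\end{document}
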